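# On memory length and cluster robustness in the hierarchy of preconditioned eigensolvers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The $(k)$-scheme approximates the smallest eigenvalue of a symmetric positive definite pencil by applying the Rayleigh–Ritz procedure to the last $k-1$ iterates and one preconditioned residual. It contains preconditioned steepest descent ($k=2$) and LOPCG ($k=3$). We determine how much memory makes this single-vector iteration insensitive to a small relative gap $g$ between the two smallest eigenvalues. The preconditioner may vary from step to step, subject to a bound $\kappa$ on the condition number of the preconditioned matrix.

Let the $p$ smallest eigenvalues be well separated from the others, and let the Rayleigh quotient be below the second eigenvalue. Then a memory of order $p\kappa\log(1/g)$ halves the usual error ratio in $O(p\kappa\log(1/g))$ steps. For $p\ge3$, $\kappa\ge3$ and $g\to0$, memory of this order is necessary for any worst-case bound that is polynomial in $\log(1/g)$. For $p=2$ a fixed memory suffices, and $k=2+\kappa$ is the threshold in the case of ideal separation.

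A determinant inequality bounds the asymptotic convergence factor for every $k$. For spectra with the growth of a second-order elliptic operator, it gives the exact order at which the worst-case local factor approaches that of the preconditioned linear iteration as $k\to\infty$.

KEY WORDS: Elliptic eigenvalue problem; Preconditioner; LOPCG; Invert-Lanczos process; Cluster robustness.

## 1. Introduction

Consider the eigenproblem $Ax=\lambda Mx$ for symmetric positive definite $n$-by-$n$ matrices, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, $\lambda_1<\lambda_n$, and Rayleigh quotient $\rho$. Neymeyr [11] arranged the preconditioned gradient type solvers for $\lambda_1$ in a hierarchy. For $k\ge2$ its $(k)$-scheme takes as $x_{j+1}$ a minimizer of $\rho$ on

$$
S_j=\operatorname{span}\{x_{j-k+2},\dots,x_j,\;B_j^{-1}(Ax_j-\rho(x_j)Mx_j)\},\qquad j\ge1. \tag{1}
$$

In the *standard start* the vectors with index below 1 are omitted. In a *warm start* they are prescribed arbitrarily. For $B_j=A$ one obtains the truncated Invert-Lanczos process INVIT($k$). A step needs one application of the preconditioner, whatever the value of $k$.

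### 1.1. Known estimates

The case $k=2$ is preconditioned steepest descent (PSD), whose sharp convergence factor was found in [12]. The case $k=3$ is Knyazev's LOPCG method [6], for which local two-step estimates are given in [15, 17]. On the basis of experiments, [11] regards the schemes with $k\ge4$ as of little practical value and leaves their analysis open.

Shen and Liang [17] treat these longer histories. Their estimate contains a parameter computed from the iterates, and its a priori version repeats the two-step bound for LOPCG. All these a priori bounds allow a number of steps proportional to the inverse of the first spectral gap. The accelerated solver [16] reduces this locally to the square root, for a fixed preconditioner.

The established remedy for a small gap is a block iteration that covers the whole cluster [14, 18]. For single vectors, Zhou and Neymeyr [19] describe staircase-like delays of LOPCG on clusters and propose to add an old iterate to the search space. In unrestarted Krylov methods, a few isolated or clustered eigenvalues cost only logarithmically many steps [1, 10]. That argument uses optimality over a space of polynomials, which is lost under truncation or variable preconditioning. Subspace acceleration in the Davidson method is studied in [13]. We know of no logarithmic gap dependence for the truncated schemes (1).

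### 1.2. Simplifications

We work in exact arithmetic and in an $A$-orthonormal basis of eigenvectors. Then $A=I$ and $M=H=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_l=1/\lambda_l$. Unless stated otherwise the iterates are unit vectors, and

$$
m_j=(x_j,Hx_j)=1/\rho(x_j),\qquad r_j=Hx_j-m_jx_j,\qquad D_j=m_{j+1}-m_j\ge0 .
$$

The *relative gaps* are

$$
g_l=\frac{\mu_1-\mu_l}{\mu_1-\mu_n}=\frac{1-\lambda_1/\lambda_l}{1-\lambda_1/\lambda_n}.
$$

If $\mu_{i+1}<m_j\le\mu_i$, the error is measured by the usual ratio

$$
\Delta^{(i)}_j=\frac{\mu_i-m_j}{m_j-\mu_{i+1}}=\frac{\lambda_{i+1}}{\lambda_i}\,\frac{\rho(x_j)-\lambda_i}{\lambda_{i+1}-\rho(x_j)},\qquad \Delta_j=\Delta_j^{(1)}.
$$

These ratios and the iterates are unchanged by a shift and a positive scaling of $H$. In the proofs of Sections 2–4 we therefore assume $\mu_1-\mu_n=1$, so that $g_l=\mu_1-\mu_l$.

### 1.3. Preconditioning

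Fix $0\le\gamma<1$ and put $\kappa=(1+\gamma)/(1-\gamma)$. A symmetric preconditioner is *admissible* if $\|I-B_j^{-1}A\|_A\le\gamma$. In our basis this reads $\|I-T_j\|\le\gamma$ for $T_j=B_j^{-1}$. Any admissible sequence $(T_j)$ is allowed, including a constant one.

For fixed $r\ne0$ the vectors $Tr$ with admissible $T$ fill the ball of radius $\gamma\|r\|$ about $r$ [11, Lemma 4.1]. Their directions are thus exactly those within the angle $\arcsin\gamma$ of $r$. In particular,

$$
(w,Tr)=0\ \text{ for some admissible }T\iff |(w,r)|\le\gamma\|w\|\|r\|. \tag{2}
$$

### 1.4. Overview and aim

Our aim is to establish what the additional iterates in (1) achieve. Let $g=g_2\in(0,1/4]$ and $\rho(x_j)<\lambda_2$. The table gives the number of steps needed to halve $\Delta_j$. The lower bounds are worst-case bounds for $\gamma>0$.

| Spectrum | Memory | Steps | Result |
|---|---|---|---|
| $g_{p+1}\ge1/2$ | $k>\lceil324\,p\kappa\log(1/g)\rceil$ | $O(p\kappa\log(1/g))$ | Theorem 3.1 |
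| $g_{p+1}=1$, $p\ge3$ | $k\ge3$ | at least $\lfloor c_\gamma k^{-2}\gamma^{2(k-1)/(p-2)}g^{-1/2}\rfloor$ | Theorem 5.4 |
| $g_3$ fixed | fixed $k>2+\kappa/g_3$ | $O(\log(1/g))$ | Theorem 3.2 |
| $g_3=1$ | fixed $k<2+\kappa$ | $\Omega(1/g)$ | Theorem 5.3 |

For example, if $1<\kappa<2g_3$, the $(4)$-scheme has logarithmic dependence on the gap, whereas LOPCG has no general bound better than order $1/g$.

Section 2 collects the basic identities. Section 3 proves the cluster estimates, and Theorem 3.1 applies between any two consecutive eigenvalues. Section 4 bounds the asymptotic factor and treats mesh eigenproblems. Section 5 gives the lower estimates.

All upper estimates hold for both kinds of start. For $\gamma>0$ the lower estimates use the standard start and variable preconditioners. They make no assertion about a fixed inexact preconditioner.

## 2. The iterates in a window

Put $N=k-1$. A *window* consists of the iterates $x_j,\dots,x_{j+N}$ with $j\ge1$. Since $r_{j+1}\perp S_j$, we have

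$$
(x_a,Hx_b)=m_b(x_a,x_b)\qquad(a\le b\le a+N), \tag{3}
$$

and by (2),

$$
|(r_j,r_{j+1})|\le\gamma\|r_j\|\|r_{j+1}\|. \tag{4}
$$

**Lemma 2.1.** *Let $a_1<\dots<a_u$ be indices in one window and let $\theta\ge m_{a_u}$. Put $b_l=m_{a_{l+1}}-m_{a_l}$ for $l<u$ and $b_u=\theta-m_{a_u}$. For $x=\sum_l c_lx_{a_l}$,*

$$
(x,(\theta I-H)x)=\sum_{l=1}^u b_l\,\|c_1x_{a_1}+\dots+c_lx_{a_l}\|^2 . \tag{5}
$$

*Proof.* For $l\le l'$, relation (3) gives $(x_{a_l},(\theta I-H)x_{a_{l'}})=(b_{l'}+\dots+b_u)(x_{a_l},x_{a_{l'}})$. Collect the terms that contain each $b_l$. $\square$

**Lemma 2.2.** *Let $i\le p<n$ and $\mu_{i+1}<m_j<\mu_i$. Write $x_j=(\xi_l)_l$ and $\varepsilon_j=\sum_{l>p}(\mu_i-\mu_l)\xi_l^2$. Then*

$$
\frac{D_j}{1-\gamma^2}\ge\|r_j\|^2\ge(\mu_i-m_j)(m_j-\mu_{i+1})+(\mu_{i+1}-\mu_{p+1})\,\varepsilon_j . \tag{6}
$$

*Proof.* The form of $Q=m_{j+1}I-H\le I$ is nonnegative on $S_j$. Let $d=T_jr_j$ and $d'=d-(d,x_j)x_j$. Then $(x_j,Qx_j)=D_j$ and $(x_j,Qd')=-(r_j,d)$. The Cauchy–Schwarz inequality gives $(r_j,d)^2\le D_j\|d\|^2$, while Section 1.3 gives $(r_j,d)^2\ge(1-\gamma^2)\|r_j\|^2\|d\|^2$. This proves the first inequality.

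The second follows from the identity behind Temple's inequality,

$$
\|r_j\|^2=(\mu_i-m_j)(m_j-\mu_{i+1})+\sum_l(\mu_i-\mu_l)(\mu_{i+1}-\mu_l)\xi_l^2,
$$

in which every summand is nonnegative. $\square$

With $g=\mu_i-\mu_{i+1}$ and $m_{j+1}<\mu_i$, we obtain

$$
\frac{\Delta_j^{(i)}}{\Delta_{j+1}^{(i)}}-1=\frac{gD_j}{(\mu_i-m_{j+1})(m_j-\mu_{i+1})}\ge\frac{gD_j}{(\mu_i-m_j)(m_j-\mu_{i+1})}\ge(1-\gamma^2)g . \tag{7}
$$

For $0<t\le1$ let $F=\operatorname{diag}(1/\max(g_l,t))$, so that $I\le F\le I/t$. We use the following form of Wielandt's inequality [3].

**Lemma 2.3.** *If the Euclidean cosine between two nonzero vectors is at most $c\ge0$, then their cosine $c_F$ in the $F$-inner product satisfies*

$$
1+c_F\le\frac{2(1+c)}{1+c+t(1-c)} .
$$

*Proof.* Scale the vectors $u,v$ to unit $F$-norm. Then $\|u\pm v\|^2=(\|u\|^2+\|v\|^2)(1\pm s)$ with $s\le c$. Hence

$$
1+c_F=\frac{2\|u+v\|_F^2}{\|u+v\|_F^2+\|u-v\|_F^2}\le\frac{2(1+s)}{1+s+t(1-s)},
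$$

and the right-hand side increases with $s$. $\square$

## 3. Estimates for clustered eigenvalues

### 3.1. Clusters of arbitrary size

The idea is that $m_a$ can advance slowly, on the scale of the cluster, only near a few exceptional values. Within one window their number is at most twice the size of the cluster. Each of them costs only logarithmically many steps.

**Theorem 3.1.** *Let $i\le p<n$, $\mu_{i+1}<m_j<\mu_i$ and $1\le J\le k-1$. Then either $m_{j+J}\ge\mu_i$ or*

$$
\frac{\Delta^{(i)}_{j+J}}{\Delta^{(i)}_j}\le\left(\frac{g_{p+1}-g_i}{g_{i+1}-g_i}\right)^{4(p-i)}(1+\omega)^{-J},\qquad \omega=\frac{(1-\gamma^2)(g_{p+1}-g_{i+1})}{20}. \tag{8}
$$

*Proof.* Assume $m_{j+J}<\mu_i$. Put $s=p-i$, $g=\mu_i-\mu_{i+1}$ and $g'=\mu_{i+1}-\mu_{p+1}$. The claim is trivial for $g'=0$, so let $g'>0$. By (6) the $m_a$ increase strictly.

*Step 1: exceptional values.* For $j\le a<j+J$ let $I_a=[m_a-8\varepsilon_a,\,m_a+8\varepsilon_a]$. Suppose that $I_{a_1},\dots,I_{a_u}$ are pairwise disjoint and do not contain $\mu_i$. We show that $u\le2s$.

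Apply Lemma 2.1 with $\theta=\mu_i$, and let $G$ be the matrix of the form (5) in the variables $c_l$. Put $E_1=b_1$ and $E_l=\min(b_{l-1},b_l)$ for $l>1$. By disjointness, $E_l>8\varepsilon_{a_l}$. If $y_l$ denotes the $l$th partial sum in (5) and $y_0=0$, then

$$
c_l^2=\|y_l-y_{l-1}\|^2\le2\|y_l\|^2+2\|y_{l-1}\|^2 .
$$

Multiplying by $E_l$ and summing gives $G\ge E/4$, where $E=\operatorname{diag}(E_l)$.

Split $G=G'+G''$ into the contributions of the first $p$ coordinates and of the remaining ones. The form $G'$ has at most $s$ positive squares. The matrix $G''$ is positive semidefinite with diagonal entries $\varepsilon_{a_l}$. Therefore $4E^{-1/2}G''E^{-1/2}$ has at least $u-s$ eigenvalues $\ge1$, and its trace is at most $u/2$. Thus $u\le2s$.

A finite family of closed intervals with at most $2s$ pairwise disjoint members can be pierced by $2s$ points: repeatedly choose the smallest right endpoint among the intervals not yet pierced. Hence there is a set $Z$ of at most $2s$ points with

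$$
\operatorname{dist}(m_a,Z\cup\{\mu_i\})\le8\varepsilon_a\qquad(j\le a<j+J). \tag{9}
$$

*Step 2: a logarithmic coordinate.* On $(\mu_{i+1},\mu_i)$ define

$$
\tau(m)=\log\frac{m-\mu_{i+1}}{\mu_i-m},\qquad h(m)=(\mu_i-m)(m-\mu_{i+1}).
$$

Then $dm/d\tau=h/g$, and the logarithmic derivative of $h/g$ with respect to $\tau$ lies in $[-1,1]$. Consequently

$$
g|z-m|/h(m)\ge1-e^{-|\tau(z)-\tau(m)|}
$$

for $z$ in the interval. For $z$ outside the interval the left-hand side is at least 1.

Put $\tau_a=\tau(m_a)=-\log\Delta_a^{(i)}$. Let $d_a$ be the minimum of 1 and the distance from $\tau_a$ to $\tau(Z\cap(\mu_{i+1},\mu_i))$, with $d_a=1$ if that set is empty. Relations (6), (7) and (9) yield

$$
e^{\tau_{a+1}-\tau_a}-1\ge(1-\gamma^2)\Big(g+\frac{g'}8(1-e^{-d_a})\Big).
$$

The right-hand side is at most 1. On $[0,1]$ we have $1-e^{-d}\ge0.63d$ and $\log(1+y)\ge0.69y$. It follows that

$$
\tau_{a+1}-\tau_a\ge\omega(\eta+d_a),\qquad \eta=2g/g'. \tag{10}
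$$

*Step 3: counting.* Assign each index with $d_a<1$ to its nearest point of $\tau(Z)$ and to the side of that point on which $\tau_a$ lies. This gives at most $4s$ classes.

In each class the numbers $\eta+d_a$ lie in $[\eta,\eta+1)$. By (10), from one member to the next they grow by a factor of at least $1+\omega$ on the right side. On the left side they shrink by a factor of at most $1-\omega\le(1+\omega)^{-1}$. A class thus has at most

$$
\frac{\log\big((1+\omega)(1+1/\eta)\big)}{\log(1+\omega)}\le\frac{\log(1+g'/g)}{\log(1+\omega)}
$$

members. Here we used $\omega\le1/20$ and $\omega\le g'/(20g)$.

All remaining indices satisfy $\tau_{a+1}-\tau_a\ge\omega\ge\log(1+\omega)$. Summation gives

$$
\tau_{j+J}-\tau_j\ge J\log(1+\omega)-4s\log(1+g'/g),
$$

which is (8). $\square$

Take $i=1$, $g=g_2\le1/4$ and $g_{p+1}\ge1/2$. Since $1-\gamma^2\ge1/\kappa$, we have $\log(1+\omega)\ge1/(81\kappa)$. Hence $J_0=\lceil324\,p\kappa\log(1/g)\rceil$ steps halve $\Delta_j$ whenever $k>J_0$. If $k>2J_0$, each full window reduces $\Delta_j$ by at least the average factor $(1+\omega)^{-1/2}$ per step, which is bounded away from 1 independently of $g$. The constants have not been optimized.

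### 3.2. A cluster of two eigenvalues

For a pair of close eigenvalues, overlapping windows can be combined. The memory then need not grow as the gap closes.

**Theorem 3.2.** *Let $g=g_2>0$ and $\kappa/g_3\le\bar\kappa<k-2$. There is a constant $C$, depending only on $k$ and $\bar\kappa$, such that $m_j>\mu_2$ implies*

$$
\Delta_{j+J}\le\tfrac12\Delta_j\qquad\text{for all }J\ge C\log(2/g).
$$

*Proof.* Let $t=g_3$, so that $t\ge1/\bar\kappa$ and $1-\gamma^2\ge1/\bar\kappa$. Let $\eta\le1/2$ be a small positive number to be fixed below. This number and all $O$-constants depend only on $k$ and $\bar\kappa$.

If $g>\eta t$, the claim follows from (7). So let $g\le\eta t$. Consider consecutive iterates, relabeled $x_0,\dots,x_J$, with $\Delta_J\ge(1-\eta)\Delta_0>0$. It suffices to show that $J=O(\log(2/g))$, since this bound can then be applied $\lceil1/\eta\rceil$ times.

*Step 1: sizes of the components.* Put $\delta_a=\mu_1-m_a$ and $h=\min(\delta_0,m_0-\mu_2)$. Both $\delta_J/\delta_0$ and $(m_0-\mu_2)/(m_J-\mu_2)$ are at least $1-\eta$. Hence $m_J-m_0\le2\eta h$.

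Let $R_a=\|r_a\|_F^2$ and apply (6) with $i=1$, $p=2$. For $a<J$ we obtain

$$
\varepsilon_a=O(\eta h),\qquad R_a\ge gh/4,\qquad \sum_{a<J}R_a\le\bar\kappa^2h . \tag{11}
$$

Since $m_a-\mu_l\ge(1-\eta)g_l$ for $l\ge3$, we also have $\varepsilon_a\le(1-\eta)^{-2}R_a$.

Write $x_a=(\xi_{a,l})_l$ with $\xi_{a,1}>0$. Then

$$
g\xi_{a,2}^2=\delta_a-\varepsilon_a,\qquad 0\le g\xi_{a,1}^2-(m_a-\mu_2)\le\varepsilon_a .
$$

Thus $|\xi_{a,l}/\xi_{b,l}|=1+O(\eta)$ for $l=1,2$ and $a,b<J$.

*Step 2: two inequalities.* Let $a<b\le a+N$ with $b<J$. Put $Q=m_bI-H$ and $z=x_a-cx_b$. By (3), $(z,Qz)=m_b-m_a$ for every $c$.

First take $b=a+N$ and $c=\xi_{a,2}/\xi_{b,2}$. The first coordinate contributes nonpositively to $(z,Qz)$, and the second contributes nothing. Therefore

$$
m_{a+N}-m_a\le(\sqrt{\varepsilon_a}+|c|\sqrt{\varepsilon_{a+N}})^2\le(2+O(\eta))(R_a+R_{a+N}). \tag{12}
$$

Next take $b=a+1$ and $c=\xi_{a,1}/\xi_{b,1}$, so that $z\perp e_1$. On $e_1^\perp$ we have $0<Q\le F^{-1}$, whence $\|Qz\|_F^2\le D_a$. Moreover $Qz=D_ax_a-r_a+cr_{a+1}$ and $D_a\le\eta^2$. It follows that

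$$
\|r_a-cr_{a+1}\|_F^2\le(1+O(\eta))D_a .
$$

By (4) and Lemma 2.3, the $F$-cosine between $r_a$ and $r_{a+1}$ is at most $1-2/(1+\bar\kappa)$. Hence

$$
D_a\ge\Big(\frac2{1+\bar\kappa}-O(\eta)\Big)(R_a+R_{a+1}). \tag{13}
$$

*Step 3: exponential growth.* Sum (13) over a window and compare with (12). Since $1+\bar\kappa<N$, we can fix $\eta$ and $\vartheta<1$ such that

$$
\sum_{b=a}^{a+N-1}(R_b+R_{b+1})\le\vartheta N(R_a+R_{a+N}).
$$

Let $a_0=\lfloor J/2\rfloor$ and $\Sigma(L)=\sum_{|b-a_0|\le L}R_b$. For $L+N\le J/2-1$, sum the last inequality over $a_0-L-N\le a\le a_0+L$. Each term of $\Sigma(L)$ occurs $2N$ times on the left, so $\Sigma(L)\le\vartheta\,\Sigma(L+N)$.

By (11), $\vartheta^{-l}\le4\bar\kappa^2/g$ whenever $lN\le J/2-1$. This gives the required bound on $J$. $\square$

In particular, for $\lambda_3\ge3\lambda_1$ and $\rho(x_1)<\lambda_2$, INVIT(4) halves the error ratio in $O(\log(2/g))$ steps with an absolute constant.

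## 4. The final phase of the iteration

### 4.1. A determinant estimate

For $g_2>0$ and $1\le p<n$ put

$$
\sigma_p=\frac{\kappa-g_{p+1}}{\kappa+g_{p+1}} .
$$

Here $\sigma_1$ is the sharp PSD factor of [12]. Factors governed by $\lambda_{p+1}$, like $\sigma_p$, are characteristic of block iterations with $p$ vectors [14, 18]. The next theorem shows that the $(k)$-scheme approaches every one of them as $k$ grows. The use of determinants is in the spirit of Kaporin's estimate for the conjugate gradient method [5].

**Theorem 4.1.** *Let $g_2>0$, $\mu_2<m_j<\mu_1$, $1\le p<n$ and $N=k-1$. Then*

$$
1+\left(\frac{\Delta_{j+N}}{\Delta_j}\right)^{1/(2N)}\le(1+\sigma_p)\left(\prod_{l=2}^{\min(p,k+1)}\frac{g_{p+1}}{g_l}\right)^{1/N}(1+\Delta_j)^2 . \tag{14}
$$

*Proof.* Relabel the window as $x_0,\dots,x_N$. We may assume $\Delta_N>0$. Put

$$
K=\mu_1I-H,\qquad \delta_a=\mu_1-m_a,\qquad t=g_{p+1},\qquad q_a=\sqrt{\Delta_{a+1}/\Delta_a}.
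$$

Consider the $k$-by-$k$ matrices

$$
G_{ab}=(x_a,Kx_b),\qquad W_{ab}=(Kx_a,FKx_b).
$$

*Step 1: comparison of the determinants.* By (5) with $\theta=\mu_1$, the matrix $G$ is positive definite. Thus $n\ge k+1$. The same formula shows that the Schur complement of its $a$th diagonal entry with respect to the later indices is at least $\delta_a-\delta_{a+1}$. Hence

$$
\det G\ge\delta_N\prod_{a<N}(\delta_a-\delta_{a+1}),
$$

which is an instance of Oppenheim's inequality [3].

The pencil $(W,G)$ is a Rayleigh–Ritz compression of $KF$ to a subspace of $e_1^\perp$. On $e_1^\perp$ the eigenvalues of $KF$ are $\min(1,g_l/t)$, $l\ge2$. Interlacing gives

$$
W\le G,\qquad \frac{\det W}{\det G}\ge\Gamma:=\prod_{l=2}^{k+1}\min(1,g_l/t).
$$

Let $w_a=W_{aa}/\delta_a\le1$, and let $c_a$ be the $F$-cosine between $Kx_a$ and $Kx_{a+1}$. The distance of $Kx_a$ from the span of all later vectors is at most its distance from the span of the next one. Therefore $\det W\le W_{NN}\prod_{a<N}W_{aa}(1-c_a^2)$, and

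$$
\Gamma\le\prod_{a<N}\frac{\sqrt{w_aw_{a+1}}\,(1-c_a^2)}{1-\delta_{a+1}/\delta_a}. \tag{15}
$$

*Step 2: a single step.* Choose signs so that $\cos\varphi_a=(x_a,x_{a+1})\ge0$. The second Ritz value of $H$ on $\operatorname{span}\{x_a,x_{a+1}\}$ is at most $\mu_2$. Hence $\cos^2\varphi_a\ge(m_a-\mu_2)/(m_{a+1}-\mu_2)$, and by (3),

$$
\frac{G_{a,a+1}}{\sqrt{\delta_a\delta_{a+1}}}=\sqrt{\delta_{a+1}/\delta_a}\,\cos\varphi_a\ge q_a .
$$

Apply $W\le G$ to the coefficient vector of $x_a/\sqrt{\delta_a}-x_{a+1}/\sqrt{\delta_{a+1}}$. This gives

$$
(1-c_a)\sqrt{w_aw_{a+1}}\le1-q_a .
$$

A direct computation shows $1-q_a^2=(1-\delta_{a+1}/\delta_a)(1+\Delta_{a+1})$. The $a$th factor in (15) is therefore at most

$$
\frac{(1+c_a)(1+\Delta_{a+1})}{1+q_a}. \tag{16}
$$

*Step 3: the angle.* From $Kx_a=\delta_ax_a-r_a$ and (3) we get

$$
(Kx_a,Kx_{a+1})=(r_a,r_{a+1})+\delta_{a+1}^2\cos\varphi_a .
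$$

Also $\|Kx_a\|\ge\|r_a\|$ and $\|Kx_a\|^2\ge g_2\delta_a$. By (4), the Euclidean cosine between $Kx_a$ and $Kx_{a+1}$ is at most $\gamma+\delta_{a+1}/g_2\le\gamma+\Delta_{a+1}$. Lemma 2.3 yields

$$
1+c_a\le(1+\sigma_p)(1+\Delta_{a+1}).
$$

Together with (15) and (16), this proves

$$
\prod_{a<N}(1+q_a)\le\Gamma^{-1}(1+\sigma_p)^N\prod_{a=1}^N(1+\Delta_a)^2 .
$$

Finally, $1+(\prod q_a)^{1/N}\le\prod(1+q_a)^{1/N}$ by the convexity of $y\mapsto\log(1+e^y)$, and $\Delta_a\le\Delta_0$. $\square$

By (7), $\Delta_j\to0$. The last factor in (14) therefore disappears in the asymptotic convergence factor.

### 4.2. Mesh eigenproblems

Let $1>c_2\ge c_3\ge\dots>0$ with $c_l\to0$. Consider all pencils, of any dimension, with $\lambda_1/\lambda_l\le c_l$ for $l\ge2$. By the Courant–Fischer principle and Weyl's law, such a class with $c_l\asymp l^{-2/d}$ contains all sufficiently fine conforming discretizations of a second-order elliptic problem on a bounded domain in $\mathbb R^d$ whose first eigenvalue is simple.

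Define the *worst-case local factor* $Q_k$ as the infimum of all $Q>0$ for which there are $C,\epsilon>0$ with

$$
\Delta_{j+J}\le CQ^{2J}\Delta_j\qquad\text{whenever }0\le\Delta_j\le\epsilon .
$$

This inequality must hold for all $j$ and $J$, all pencils in the class, all admissible preconditioners and both kinds of start.

**Theorem 4.2.** *For every $k\ge2$,*

$$
Q_k\le(1+\gamma)\prod_{l=2}^{k+1}(1-c_l)^{-1/(k-1)}-1 . \tag{17}
$$

*As $k\to\infty$, with constants depending on $\gamma$ and $c_2$,*

$$
Q_k-\gamma\asymp s_k:=\frac1k\sum_{l=2}^{k+1}c_l .
$$

*If $c_l\sim a/l$, then $Q_k-\gamma\sim(1+\gamma)\,a\,(\log k)/k$. For $\gamma>0$ these statements also hold if only the standard start is admitted.*

*Proof of the upper estimates.* Use (14) with $p=n-1$. Then $\sigma_p=\gamma$ and $g_l\ge1-c_l$. Splitting a run into windows, and using monotonicity for the remaining steps, gives (17).

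Now $-\log(1-c_l)\le c_l/(1-c_2)$ and $s_k\to0$, so $Q_k-\gamma=O(s_k)$. If $c_l\sim a/l$, then $-\sum_{l=2}^{k+1}\log(1-c_l)\sim a\log k$, which gives the stated constant. The lower estimates are proved in Section 5.2. $\square$

Thus $Q_k-\gamma$ has order $1/k$ for $d=1$, order $(\log k)/k$ for $d=2$, and order $k^{-2/d}$ for $d\ge3$. The limit $\gamma$ is the factor of the simple preconditioned iteration for the linear system. For INVIT($k$) the limit is zero.

### 4.3. An example

The test problem in [11, Section 3.5] has the distinct eigenvalues $2,5,8,10,13,17,\dots$, and its Chebyshev factor for the Invert-Lanczos process is $0.1270$.

Take $B_j=A$ and a generic standard start with $\rho(x_1)<5$. The iterates stay in a Krylov subspace in which each eigenvalue is simple. For $k\ge4$, Theorem 4.1 with $p=5$ bounds the asymptotic factor by

$$
\tfrac{17}{16}\cdot1.99^{1/(k-1)}-1 .
$$

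This is below $0.1253$ for $k\ge13$. So a truncated scheme provably beats the Chebyshev factor on this problem. The average factors measured in [11] are smaller than this bound.

## 5. Lower estimates

Slow orbits of short recurrences go back to Crowder and Wolfe [2]. Unfavorable variable preconditioners were constructed for linear systems in [7], and for $\gamma\to1$ in [11, Theorem 4.3]. Here $\gamma$ is fixed.

### 5.1. Model sequences

Let $K$ be a symmetric positive definite $k$-by-$k$ matrix. Put $H=\mu_1I-\operatorname{diag}(0,K)$ with $\mu_1>\|K\|$. A *model sequence* consists of nonzero vectors $v_{3-k},\dots,v_{J+1}\in\mathbb R^k$ with strictly decreasing norms such that

$$
(v_a,v_b)=\|v_b\|^2\qquad(0\le b-a\le k-1), \tag{18}
$$

$$
|(v_j,Kv_{j+1})|\le\gamma\|v_j\|_K\|v_{j+1}\|_K\qquad(1\le j\le J). \tag{19}
$$

**Lemma 5.1.** *For each model sequence there are runs of the $(k)$-scheme for $H$, and indices $j$, for which $\Delta_j>0$ is arbitrarily small and $\Delta_{j+J}/\Delta_j$ is arbitrarily close to $\|v_{J+1}\|^2/\|v_1\|^2$. If $\gamma>0$, these runs can have the standard start.*

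*Proof.* *Step 1: the linearized scheme.* In this scheme $v_{j+1}$ is the orthogonal projection of $v_j$ onto $V_j^\perp$, where

$$
V_j=\operatorname{span}\{v_{a+1}-v_a\ (j-k+2\le a<j),\ K^{1/2}T_jK^{1/2}v_j\}.
$$

For a model sequence the listed differences are nonzero, mutually orthogonal, and orthogonal to $v_j$ and $v_{j+1}$. By (2) and (19), some admissible $T_j$ makes the last generator orthogonal to $v_{j+1}$. That generator is not orthogonal to $v_j$. Hence $V_j=v_{j+1}^\perp$, and by (18) the model sequence is a run of the linearized scheme.

*Step 2: passage to the eigenproblem.* Take this run, or a finite linearized run with standard start and nonzero iterates. In both cases the generators of each $V_j$ are independent. Put $z_a=K^{-1/2}v_a$. Start the $(k)$-scheme from the corresponding vectors $e_1+\epsilon z_a$, with preconditioners $\operatorname{diag}(1,T_j)$, and scale its iterates as $e_1+\epsilon z_j^\epsilon$.

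Suppose that $z_a^\epsilon\to z_a$ for $a\le j$ as $\epsilon\to0$. Then $\mu_1-m_j=O(\epsilon^2)$ and $r_j/\epsilon\to-Kz_j$. So $U_\epsilon=S_j\cap e_1^\perp$ converges to $K^{-1/2}V_j$. The next iterate is determined by

$$
z_{j+1}^\epsilon\in z_j^\epsilon+U_\epsilon,\qquad (K-(\mu_1-m_{j+1})I)z_{j+1}^\epsilon\perp U_\epsilon .
$$

Thus $z_{j+1}^\epsilon\to z_{j+1}$. By induction, $\Delta_j\sim\epsilon^2\|v_j\|^2/(\mu_1-\mu_2)$ throughout the finite run.

*Step 3: the standard start.* Let $\gamma>0$. Describe the state of the linearized scheme, up to column signs, by an orthogonal matrix $[u,f_1,\dots,f_N]$. Here $u$ is the direction of $v_j$, and $f_2,\dots,f_N$ are the directions of the $k-2$ stored differences, the oldest first.

Let $R_\psi$ rotate the pair $(u,f_1)$ in its plane so that $u$ advances by the angle $\psi$, measured in the $K$-inner product. Let $\Pi$ move $f_1$ to the last position. By (2), the possible steps are the maps

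$$
\phi_\psi=\Pi R_\psi,\qquad |\psi-\pi/2|\le\arcsin\gamma .
$$

For each state, at most one of these steps gives $v_{j+1}=0$.

The Euclidean angular speed of the flow $R_\psi$ is $(u,Ku)$ divided by a quantity that depends only on the plane. Hence $R_\psi$ preserves Haar measure multiplied by $1/(u,Ku)$. So does $\Pi$. Each $\phi_\psi$ is thus a homeomorphism preserving one finite measure of full support.

Let $\mathcal R$ be the set of states, with all column signs, that are reached from standard starts after at least $N$ steps. This set has an interior point. Indeed, take $v_1\ne0$ and choose directions $d_1,\dots,d_N$ successively, with $d_a$ strictly within the angle $\arcsin\gamma$ of $K^{1/2}v_a$. We can keep $v_1,K^{1/2}d_1,\dots,K^{1/2}d_N$ independent. The resulting iterates have the form

$$
v_a=t_0u+\sum_{b\ge a}t_bf_b\qquad(1\le a\le N+1)
$$

with nonzero coefficients. For a nearby orthogonal matrix and the same coefficients, $K^{-1/2}\operatorname{span}\{f_1,\dots,f_a\}$ still contains an admissible direction for $K^{1/2}v_a$. The formula therefore again defines a run with standard start.

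Let $\mathcal O$ be the interior of $\overline{\mathcal R}$. Each possible step maps $\overline{\mathcal R}$ into itself, and hence maps $\mathcal O$ into itself. Since $\phi_\psi(\mathcal O)$ has the same measure as $\mathcal O$, it is dense in $\mathcal O$. Thus $\phi_\psi(\overline{\mathcal O})=\overline{\mathcal O}$.

It follows that $\overline{\mathcal O}$ is invariant under $\phi_\psi^{-1}\phi_{\psi'}=R_{\psi'-\psi}$, hence under the whole flow, and hence under $\Pi$. It is then invariant under all rotations of each pair $(u,f_l)$ and under sign changes. These operations generate the orthogonal group, so $\mathcal R$ is dense.

A run with standard start can therefore come arbitrarily close to the initial state of the model sequence. Continue it with the preconditioners of Step 1. Continuity and Step 2 complete the proof. $\square$

### 5.2. Sequences with a constant convergence factor

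For $0<q<1$ let $P_q(\theta)=(1-q^2)/(1-2q\cos\theta+q^2)$. For the $k$ integers $l\in(-k/2,k/2]$ define nodes $\theta_l\in(-\pi,\pi]$ and weights $w_l$ by

$$
N\theta_l+\int_0^{\theta_l}P_q(\theta)\,d\theta=2\pi l,\qquad w_l=\frac{P_q(\theta_l)}{N+P_q(\theta_l)} .
$$

They depend continuously on $q$. This is a Szegő quadrature rule [4] for the Poisson kernel. Moment conditions on phases also occur in the analysis of windowed Anderson acceleration [9].

**Lemma 5.2.** *Let $K$ have the positive eigenvalues $K_l$, with $K_{-l}=K_l$ whenever both are defined. If*

$$
\Phi(q):=\sum_lw_lK_l(\cos\theta_l-\gamma)=0,
$$

*then there are model sequences of every length with $\|v_j\|=q^j$. Moreover, $\Phi(q)\to K_0(1-\gamma)>0$ as $q\to1$.*

*Proof.* The points $z_l=e^{\mathrm i\theta_l}$ are the zeros of $f(z)=z^N(z-q)-(1-qz)$. Differentiation shows that $w_l=(1-q^2)/((z_l-q)f'(z_l))$. For $0\le a\le N$ the residues of $(1-q^2)z^a/((z-q)f(z))$ sum to zero, and the residue at $q$ is $-q^a$. Hence

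$$
\sum_lw_lz_l^a=q^a\qquad(0\le a\le N). \tag{20}
$$

Identify $\mathbb R^k$ with the functions $v$ on the nodes that satisfy $v(\bar z)=\overline{v(z)}$, using the inner product with weights $w_l$. Let $K$ act by multiplication by $K_l$, and put $v_j(z)=(qz)^j$. Then (20) gives (18), and $\Phi(q)=0$ gives equality in (19). Finally, $w_0\to1$ as $q\to1$, and the weights sum to 1. $\square$

**Theorem 5.3.** *Let $0<\gamma<1$ and $2\le k<2+\kappa$. There is a constant $C=C(k,\gamma)$ such that, for every sufficiently small $g>0$, some problem with $g_2=g$ and $g_3=1$ has the following property. For each $J$ there are a run with standard start and an index $j$ with*

$$
\Delta_{j+J}\ge(1-Cg)^{2J}\Delta_j>0 .
$$

*Proof.* Take $K_0=g$ and $K_l=1$ for $l\ne0$. As $q\to1$, the nodes $z_l$ with $l\ne0$ tend to the $N$ roots of $z^N=-1$. Over these roots, the classical cosecant sum gives $\sum1/(1-\cos\theta)=N^2/2$. Also $w_l\sim(1-q)/(N(1-\cos\theta_l))$. Therefore

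$$
\frac1{1-q}\sum_{l\ne0}w_l(\cos\theta_l-\gamma)\longrightarrow\frac{(1-\gamma)N}2-1 .
$$

The limit is negative precisely when $k<2+\kappa$. The term with $l=0$ in $\Phi$ is at most $g$. Thus $\Phi(1-Cg)<0$ for a suitable $C$ and all small $g$, and $\Phi$ has a zero in $(1-Cg,1)$. Apply Lemmas 5.2 and 5.1. $\square$

*Proof of the lower estimates in Theorem 4.2.* Fix $0<\eta<1$, let $0<\epsilon<1/4$, and put $s=\lfloor\epsilon k\rfloor$. Take $\mu_1=1$ and

$$
K_l=1-c_{2|l|+2}\quad(|l|\le s),\qquad K_l=1-c'\quad(|l|>s),
$$

where $0<c'\le c_{k+1}$. For large $k$ this pencil belongs to the class. In the limit $c'\to0$, relation (20) gives

$$
\Phi(q)=q-\gamma-\sum_{|l|\le s}w_lc_{2|l|+2}(\cos\theta_l-\gamma).
$$

Evaluate this at

$$
q_0=\gamma+\frac{1+\gamma-\eta}k\sum_{|l|\le s}c_{2|l|+2},
$$

which tends to $\gamma$ as $k\to\infty$.

For $|l|\le s$ we have $|\theta_l|\le4\pi\epsilon$, and $P_\gamma(0)(1-\gamma)=1+\gamma$. So for $\epsilon$ small, depending on $\gamma$ and $\eta$, and for all large $k$,

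$$
kw_l(\cos\theta_l-\gamma)>1+\gamma-\eta\qquad(|l|\le s).
$$

Hence $\Phi(q_0)<0$, and this persists for small $c'>0$. Lemmas 5.2 and 5.1 give $Q_k\ge q_0$.

By the monotonicity of $(c_l)$, the sum in $q_0$ is at least $\frac12\sum_{l=2}^{2s+3}c_l\ge\epsilon ks_k$. If $c_l\sim a/l$, the sum is asymptotic to $a\log k$. Since $\eta$ is arbitrary, both lower estimates follow. $\square$

### 5.3. Clusters of three or more eigenvalues

Theorem 3.2 does not extend to larger clusters. Each additional eigenvector of the cluster lets the residual grow and decay geometrically once more within a window.

**Theorem 5.4.** *For $0<\gamma<1$ there is $c_\gamma>0$ with the following property. For all $k\ge3$, $p\ge3$ and $0<g<1$, there are a problem with $g_2=g$ and $g_{p+1}=1$, a run with standard start, and an index $j$ such that*

$$
\Delta_{j+J}>\tfrac12\Delta_j>0\qquad\text{for }J=\big\lfloor c_\gamma\,k^{-2}\gamma^{2(k-1)/(p-2)}g^{-1/2}\big\rfloor .
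$$

*Proof.* Assume $J\ge1$ and put $L=N/(p-2)+3$.

*Step 1: the matrix.* Divide $\{1,\dots,N\}$ into at most $p-2$ blocks of consecutive indices, with lengths between 2 and $L$. In a block of length $\ell$, define $0=t_0<t_1<\dots<t_\ell=1$ by

$$
\frac{t_a}{1-t_a}=\gamma^{2(\ell-2a)}\qquad(0<a<\ell).
$$

Give the $a$th index $b$ of this block the weight $w_b=\sqrt{t_a-t_{a-1}}$.

Let $f_0,\dots,f_N$ be an orthonormal basis of $\mathbb R^k$. Let $\mathcal C$ be spanned by $f_0$ and by the block sums $\sum w_bf_b$, one for each block. Put $K=gI$ on $\mathcal C$ and $K=I$ on $\mathcal C^\perp$. Since $\dim\mathcal C\le p-1$, we have $g_2=g$ and $g_{p+1}=1$. If necessary, we append copies of $\mu_n$ to make $n>p$.

Let $y_b$ be the projection of $\sum_{a\le b}w_af_a$ onto $\mathcal C^\perp$, with $y_0=0$. At block ends $y_b=0$. For positions $a\le a'$ in one block, the inner product of the corresponding vectors is $t_a(1-t_{a'})$. Thus at interior positions $\|y_b\|\ge\gamma^L/2$, and two adjacent interior vectors have cosine $\gamma^2$.

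*Step 2: the sequence.* Let $\eta>0$ be small, depending only on $\gamma$, and put $\epsilon=\sqrt g/(\eta\gamma^L)$. For sufficiently small $c_\gamma$,

$$
(J+2)N^2\epsilon^2\le\eta\sqrt g. \tag{21}
$$

Put $\Omega_b=f_bf_0^T-f_0f_b^T$, and extend $w_b$ and $\Omega_b$ with period $N$. For all integers $j$ define

$$
O_0=I,\qquad O_j=O_{j-1}\exp(\epsilon w_j\Omega_j),\qquad u_j=O_jf_0 .
$$

Any $N$ consecutive rotations involve distinct vectors $f_b$. Hence

$$
(u_a,u_b)=\prod_{a<l\le b}\cos(\epsilon w_l)\qquad(0\le b-a\le N).
$$

Let $v_j$ be the positive multiple of $u_j$ with $\|v_0\|=1$ and $\|v_j\|=\|v_{j-1}\|\cos(\epsilon w_j)$. Then (18) holds, and $\|v_{J+1}\|^2/\|v_1\|^2\ge1-J\epsilon^2\ge1-\eta$.

*Step 3: the angle condition.* The rotation $R=\exp(\epsilon\sum_{b=1}^Nw_b\Omega_b)$ preserves $\mathcal C$ and fixes $\mathcal C^\perp$ pointwise. Since $\sum_bw_b\le N$, Taylor's formula gives

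$$
\|O_N-R\|\le\epsilon^2N^2,\qquad\Big\|O_bf_0-f_0-\epsilon\sum_{a\le b}w_af_a\Big\|\le\epsilon^2N^2\quad(0\le b\le N).
$$

Let $1\le j=\nu N+b\le J+1$ with $0\le b<N$. Then $u_j=O_N^\nu O_bf_0$. By (21), the component of $u_j$ in $\mathcal C^\perp$ differs from $\epsilon y_b$ by at most $\eta\sqrt g$.

At an interior position, $\|\epsilon y_b\|\ge\sqrt g/(2\eta)$. The direction of $K^{1/2}u_j$ is then within $O(\eta)$ of the direction of $y_b$. At a block end it is within $O(\eta)$ of a unit vector in $\mathcal C$. No two block ends are adjacent. Thus the $K$-cosine between consecutive vectors is either $\gamma^2+O(\eta)$ or $O(\eta)$, with absolute constants.

For small $\eta$ this proves (19), and Lemma 5.1 completes the proof. $\square$

Fix $\gamma>0$ and $p\ge3$. Suppose that a memory $k=k(g)$ guarantees halving of the error ratio in a number of steps polynomial in $\log(1/g)$. Theorems 5.3 and 5.4 then force

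$$
k\ge(1-o(1))\,\frac{(p-2)\log(1/g)}{4\log(1/\gamma)}\qquad(g\to0).
$$

For $\kappa\ge3$ we have $1/\log(1/\gamma)\ge\kappa/3$. The memory of order $p\kappa\log(1/g)$ in Section 3.1 is therefore optimal up to an absolute constant.

## 6. Conclusion

In the worst case over admissible preconditioners, the hierarchy of $(k)$-schemes does not level off at LOPCG. For a well-separated cluster, enough previous iterates turn the inverse dependence on the first gap into a logarithmic one, with a single preconditioned residual per step. A fixed memory achieves this for two close eigenvalues. For three or more, and inexact variable preconditioning, the memory must grow like the logarithm of the inverse gap. For elliptic spectra, the worst-case local factor tends to $\gamma$ at a speed determined by Weyl's law.

The borderline case $k=2+\kappa$, the exact threshold for $g_3<1$, and the necessary memory for a fixed inexact preconditioner are not settled here.
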